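# An inertial Bregman ADMM for robust PCA with Gaussian factors: adversarial outliers beyond the 1/rank barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the recovery of an $n\times n$ matrix of rank at most $r$, with column and row spaces spanned by Gaussian factors, after an adversary has changed a fraction $\alpha$ of every row and column by arbitrary amounts. Earlier polynomial-time guarantees require $\alpha=O(1/r)$. We construct a three-block nonconvex model on which the sequential complete inertial Bregman ADMM converges linearly, from every starting point, to the true decomposition. The method needs a stable multiplier recursion, inertia below $1/2$ and a sufficiently large proximal weight. For a small constant $c$ and $r\le cn$, recovery holds with high probability when $\alpha\le c$ and $r\le\sqrt n$, and when $\alpha\le c\sqrt n/(r\log n)$ and $r>\sqrt n$. Each iteration solves a semidefinite program and a matching problem. In contrast, principal component pursuit can fail for every weight once $\alpha>r^{-1/2}$. A reduction from the planted sparse vector problem and a low-degree bound give evidence that no efficient method improves the order $\min\{1,\sqrt n/r\}$ by a power of $n$.

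**Keywords** Multi-block nonconvex problems, alternating direction method of multipliers, robust principal component analysis, adversarial outliers, global linear convergence.

**MSC(2010)** 90C26, 90C22, 62H25.

## 1. Introduction

This paper concerns the decomposition of an observed matrix

$$M=L+S+N\in\mathbb R^{n\times n},\tag{1.1}$$

where $L$ has rank at most $r$, $N$ is noise and $S\in\Sigma_d$. Here $\Sigma_d$ is the set of matrices with at most $d$ nonzero entries in each row and each column. The positions and values of the outliers $S$ are arbitrary and may depend on $L$. The corrupted fraction is $\alpha=d/n$.

A standard three-block formulation is

$$\min\ f_1(U_1)+f_2(U_2)+\frac w2\|V-M\|^2\quad\text{s.t.}\quad U_1+U_2-V=0,\tag{1.2}$$

with the augmented Lagrangian function

$$\mathcal L_\beta=f_1(U_1)+f_2(U_2)+\frac w2\|V-M\|^2-\langle W,U_1+U_2-V\rangle+\frac\beta2\|U_1+U_2-V\|^2.$$

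Extending the Bregman ADMM of Wang et al. [24], Xia, Zhang and Li [25] introduced the sequential complete inertial Bregman ADMM (SCIB-ADMM). They showed that its bounded sequences converge to critical points under the Kurdyka–Łojasiewicz property. They tested it on (1.2), with Schatten-$1/2$ and $\ell_1$ penalties and with $L$ a product of Gaussian factors, and measured the distance to $(L,S)$. Convergence to a critical point does not control that distance. Two questions therefore remain. Can such a method be guaranteed to find $(L,S)$? Can it do so where the convex relaxation cannot?

For outliers at random positions, principal component pursuit (PCP) tolerates a constant fraction [4, 6]. Local optimality for a factorized $\ell_1$ model is studied in [12].

For adversarial outliers much less is known. After the work of Chandrasekaran et al. [5], a fraction of order $1/r$ was reached for incoherent $L$ by Hsu et al. [16] and Chen et al. [7]. Nonconvex methods match this order [8, 22]; see also [26]. Under incoherence alone it is optimal, because a block diagonal matrix with $r$ equal all-ones blocks is incoherent and lies in $\Sigma_{n/r}$. This example says nothing about Gaussian factors, but we know of no better polynomial-time guarantee for them. Put

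$$\alpha_*(n,r)=\begin{cases}1,& r\le\sqrt n,\\[1mm] \max\Big\{\dfrac n{r^2},\dfrac{\sqrt n}{r\log n}\Big\},& r>\sqrt n.\end{cases}\tag{1.3}$$

The paper makes three contributions.

Firstly, we choose new penalties in (1.2) for which the SCIB-ADMM finds the true decomposition. Under a deterministic spreading condition and the parameter conditions of Assumption 3.1, it converges from every starting point, up to an error $O(\|N\|)$. The linear rate does not depend on the dimension, the condition number of $L$ or the size of the outliers (Theorem 3.1).

Secondly, for Gaussian factors with $r\le cn$ and $\alpha\le c\,\alpha_*(n,r)$, the spreading condition holds with high probability and all subproblems are solvable in polynomial time (Theorem 3.2). This improves the order $1/r$ by a factor of at least $\min\{r,\sqrt n/\log n\}$. In particular, a constant fraction of adversarial outliers is corrected up to rank $\sqrt n$.

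Thirdly, we show that PCP cannot pass $\alpha=r^{-1/2}$ (Proposition 4.1). We also show that passing $\sqrt n/r$ by a power of $n$ would solve a planted sparse vector problem in a range where low-degree tests fail (Proposition 4.2).

Several ingredients have precedents.

- Certificates that a random subspace contains no nearly sparse vector go back to Barak et al. [2, 3]. Diakonikolas et al. [11] obtained sum-of-squares certificates in essentially the range $\alpha^2r^2\ll n$ used here. We prove the version we need directly, with a reshaping device from tensor PCA [15].
- Optimizing over objects that carry a certificate is an idea from robust statistics [14, 19].
- Our low-rank penalty is built from a variational Gram function [18].
- Row and column sparsity constraints appear in [26], and enlarged sparsity budgets in [17].

The new step is to turn any convex family of spread matrices into a penalty with a global error bound (Lemmas 3.2 and 3.5).

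Section 2 collects preliminaries. Section 3 describes the model and proves convergence. Section 4 compares the result with the limits of other methods, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and Frobenius norms, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_1$ for the entrywise $\ell_1$ norm. The symbol $\preceq$ denotes the semidefinite order, and $[A_{ab}]$ is the block matrix whose $(a,b)$ block is $A_{ab}$. For an orthogonal projection $P$, let $P^\perp=I-P$. For a sequence, $\triangle U^k=U^k-U^{k-1}$. A Gaussian matrix has independent $\mathcal N(0,1)$ entries. "With high probability" means with probability tending to one as $n\to\infty$.

**Definition 2.1.** A matrix $Q$ with $0\preceq Q\preceq I$ is *$(m,\delta)$-spread* if $y^{\mathrm T}Qy\le\delta\|y\|^2$ for every vector $y$ with at most $m$ nonzero entries.

The following four lemmas are used only for Gaussian factors.

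**Lemma 2.1.** [9] *For an $n\times r$ Gaussian matrix $Y$ and $t>0$, one has $\|Y\|_2\le\sqrt n+\sqrt r+t$ with probability at least $1-e^{-t^2/2}$. If $r\le n$, the smallest singular value is at least $\sqrt n-\sqrt r-t$ with the same probability.*

**Lemma 2.2.** [1] *Let $x_1,\dots,x_D$ be independent centered random vectors in $\mathbb R^D$. Suppose that $\mathbb E\exp(|\langle x_a,u\rangle|/b)\le2$ for all $a$ and all unit $u$, and that $\mathbb P(\max_a\|x_a\|>b\sqrt D)\le e^{-\sqrt D}$. Then $\|\sum_ax_ax_a^{\mathrm T}\|_2\le C_bD$ with probability tending to one as $D\to\infty$, where $C_b$ depends only on $b$.*

**Lemma 2.3.** [10] *Let $(y_a)$ be independent random variables, $(y_a')$ an independent copy, and $g_{ab}$ measurable functions with values in a Banach space. For an absolute constant $C$ and all $t>0$,*

$$\mathbb P\Big(\Big\|\sum_{a\ne b}g_{ab}(y_a,y_b)\Big\|\ge t\Big)\le C\,\mathbb P\Big(C\Big\|\sum_{a\ne b}g_{ab}(y_a,y_b')\Big\|\ge t\Big).$$

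**Lemma 2.4.** [23] *Let $A_a$ be independent positive semidefinite $D\times D$ matrices with $\|A_a\|_2\le B$. If $t\ge e^2\|\sum_a\mathbb EA_a\|_2$, then $\mathbb P(\|\sum_aA_a\|_2\ge t)\le De^{-t/B}$.*

## 3. Convergence analysis

### 3.1. Model and SCIB-ADMM description

Let $\mathcal Q$ be a nonempty compact convex set of $n\times n$ matrices with $0\preceq Q\preceq I$, and let $K\ge8$ be an integer. The set $\mathcal Q$ is a relaxation of the possible projections onto the row space of $L$. Define

$$\mathcal Q_K=\{Q:\ 0\preceq Q\preceq I,\ Q\preceq KQ_0\text{ for some }Q_0\in\mathcal Q\},$$

$$h(Z)=\frac12\max_{Q\in\mathcal Q_K}\langle ZQ,Z\rangle,\qquad f(U)=h^*(U)-\frac12\|U\|^2,$$

where $h^*$ is the conjugate of the convex function $h$. Since $0\le h\le\frac12\|\cdot\|^2$, the function $f$ is nonnegative, proper and lower semicontinuous.

In (1.2) take $f_1=\lambda f$ with $\lambda=\beta+\mu$, where $\mu$ is the proximal weight below. Let $f_2$ be the indicator function of $\Sigma_{Kd}$. With quadratic Bregman kernels, the SCIB-ADMM of [25] reads

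$$\begin{cases}
\bar U_i^k=U_i^k+\sigma_i\triangle U_i^k,\quad i=1,2,\\
U_1^{k+1}\in\arg\min_{U_1}\{\mathcal L_\beta(U_1,U_2^k,V^k,W^k)+\frac\mu2\|U_1-\bar U_1^k\|^2\},\\
U_2^{k+1}\in\arg\min_{U_2}\{\mathcal L_\beta(U_1^{k+1},U_2,V^k,W^k)+\frac\mu2\|U_2-\bar U_2^k\|^2\},\\
W^{k+\frac12}=W^k-\tau\beta(U_1^{k+1}+U_2^{k+1}-V^k),\\
V^{k+1}=\arg\min_V\{\mathcal L_\beta(U_1^{k+1},U_2^{k+1},V,W^{k+\frac12})+\frac\nu2\|V-V^k\|^2-\rho\langle V,\triangle V^k\rangle\},\\
W^{k+1}=W^{k+\frac12}-\eta\beta(U_1^{k+1}+U_2^{k+1}-V^{k+1}).
\end{cases}\tag{3.1}$$

Put $U^k=U_1^k+U_2^k$ and $\Lambda^k=\beta(U^k-V^k)-W^k$, and define

$$Z_1^k=U_1^k+\frac{\mu\sigma_1\triangle U_1^k-\Lambda^k}{\lambda},\qquad Z_2^k=U_2^k+\frac{\mu\sigma_2\triangle U_2^k-\Lambda^k-\beta\triangle U_1^{k+1}}{\lambda}.\tag{3.2}$$

After completing squares, the $U_1$-subproblem minimizes $f+\frac12\|\cdot-Z_1^k\|^2$. The $U_2$-subproblem projects $Z_2^k$ onto $\Sigma_{Kd}$.

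Call $Q\in\mathcal Q_K$ *$\varepsilon$-optimal for $Z$* if $\frac12\langle ZQ,Z\rangle\ge h(Z)-\varepsilon$. The next lemma reduces the $U_1$-subproblem to linear optimization over $\mathcal Q_K$.

**Lemma 3.1.** *Let $Q$ be $\varepsilon$-optimal for $Z$, and put $U=ZQ$ and $F=\frac12\langle U,Z-U\rangle$. Then $0\le f(U)\le F$ and*

$$F+\frac12\|U-Z\|^2\le f(U')+\frac12\|U'-Z\|^2+\varepsilon\qquad\text{for all }U'.\tag{3.3}$$

*The minimizers of $f+\frac12\|\cdot-Z\|^2$ are exactly the matrices $ZQ$ with $Q$ $0$-optimal. If $L=LP$ for a projection $P\in\mathcal Q$, then $f(L)=0$.*

**Proof.** For every $Q\in\mathcal Q_K$,

$$h^*(ZQ)\le\sup_A\Big\{\langle ZQ,A\rangle-\frac12\langle AQ,A\rangle\Big\}=\frac12\langle ZQ,Z\rangle.$$

This gives $f(U)\le F$. Taking $Z=L$ and $Q=P$ gives $f(L)=0$.

Next, $f(U')+\frac12\|U'-Z\|^2=h^*(U')-\langle U',Z\rangle+\frac12\|Z\|^2$. Its minimum is $\frac12\|Z\|^2-h(Z)$, attained exactly on $\partial h(Z)$. The left side of (3.3) equals $\frac12\|Z\|^2-\frac12\langle ZQ,Z\rangle$, which proves (3.3). Finally, $\partial h(Z)=\{ZQ:Q\text{ is }0\text{-optimal}\}$ by Danskin's theorem and the convexity of $\mathcal Q_K$. □

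From now on we allow inexact solves: $U_1^{k+1}=Z_1^kQ^k$, where $Q^k$ is $\varepsilon$-optimal for $Z_1^k$ and $\varepsilon\ge0$ is fixed. Write $F^{k+1}$ for the corresponding number $F$. The case $\varepsilon=0$ is exactly (3.1).

**Assumption 3.1.** *(i) $\beta,w>0$, $\nu\ge0$, and all roots of*

$$(z-1)\big((\beta+w+\nu)z^2-(\nu+\rho)z+\rho\big)+(\tau+\eta)\beta z^2\tag{3.4}$$

*lie in the open unit disc;*

*(ii) $\sigma_1,\sigma_2\in[0,\frac12)$;*

*(iii) $\mu\ge\mu_*$, where $\mu_*$ is defined in the proof of Lemma 3.4 and depends only on the parameters in (i) and (ii);*

*(iv) $K\ge(16\lambda/w)^4$.*

**Remark 3.1.** Condition (i) says that the $(V,W)$-iteration is stable when $U_1,U_2$ are frozen. For $\nu=\rho=0$ it is $0<\tau+\eta<2+2w/\beta$. By Rouché's theorem it also holds for the values $\beta=7.09$, $w=10^3$, $(\tau,\eta)=(0.2,1.1)$, $\rho=0.1$, $\nu=0$ used in [25]. The inertia $0.9$ and proximal weight $1$ used there are outside (ii) and (iii).

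**Assumption 3.2.** *(i) $M=L+S+N$ with $S\in\Sigma_d$ for an integer $d\ge1$;*

*(ii) $L=P'LP$ for orthogonal projections $P'$ and $P$, with $P\in\mathcal Q$;*

*(iii) $P'$ and every member of $\mathcal Q$ are $((K+1)d,K^{-2})$-spread.*

The algorithm uses $\mathcal Q$ and $d$. It does not know $P$ or $P'$.

### 3.2. Convergence analysis for spread subspaces

The first two lemmas compare the output of each subproblem with the true component. They hold for every input $Z$, however far it is from the solution.

**Lemma 3.2.** *Let Assumption 3.2 (ii) hold, and let $Z,Q,U,F$ be as in Lemma 3.1. With $R=Z-U$ and $H=U-L$,*

$$2F-\langle R,HP^\perp\rangle+\|RP\|^2\le6K^{-1/2}\|Z-L\|^2+3\sqrt K\,\varepsilon.$$

**Proof.** Put $s=\sqrt{2/K}\le\frac12$, $t=2s^2\le\frac12$ and $D=I-Q$. We compare $Q$ with a matrix moved toward $P$. Define

$$Q'=I-(I-sP)D(I-sP),\qquad Q''=(1-t)Q'+tP.$$

Both matrices lie between $0$ and $I$. By Young's inequality and $Q\preceq I$,

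$$(I-sP)Q(I-sP)\preceq(1+s^2)(Q+P).$$

Hence $Q'=(I-sP)Q(I-sP)+(2s-s^2)P\preceq(1+s^2)Q+2P$. If $Q\preceq KQ_0$ with $Q_0\in\mathcal Q$, then

$$Q''\preceq(1-s^2)Q+2P\preceq K\big((1-s^2)Q_0+s^2P\big).$$

Since $\mathcal Q$ is convex, $Q''\in\mathcal Q_K$.

Let $z=\|ZP^\perp\|$, so that $z\le\|Z-L\|$. Comparing $Q$ with $P\in\mathcal Q_K$ gives $\|ZD^{1/2}\|^2\le z^2+2\varepsilon$. As $ZP=Z-ZP^\perp$, it follows that

$$\|ZPD^{1/2}\|^2\le4z^2+4\varepsilon.$$

Comparing $Q$ with $Q''$ and using $R=ZD$ gives

$$\|ZD^{1/2}\|^2\le(1-t)\Big(\|ZD^{1/2}\|^2-2s\langle R,ZP\rangle+s^2\|ZPD^{1/2}\|^2\Big)+tz^2+2\varepsilon.$$

Since $1-t\ge\frac12$, one has $2s\langle R,ZP\rangle\le8s^2z^2+(4s^2+4)\varepsilon$. Thus

$$\langle R,ZP\rangle\le4sz^2+3\varepsilon/s.$$

Finally, $ZP=U-HP^\perp+RP$ because $LP^\perp=0$, and $\langle R,U\rangle=2F$. □

**Lemma 3.3.** *Let $S\in\Sigma_d$, and let $U$ be a projection of $Z$ onto $\Sigma_{Kd}$. With $R=Z-U$ and $E=U-S$,*

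$$|\langle R,E\rangle|\le2K^{-1/2}\|E\|^2.$$

**Proof.** The matrix $U$ equals $Z$ on a set $\Omega$ and vanishes elsewhere. The set $\Omega$ maximizes $\sum_\Omega Z_{ij}^2$ among sets with at most $Kd$ positions in each row and column.

If row $i$ of $\Omega$ has $Kd$ positions, let $a_i$ be the smallest $Z_{ij}^2$ among them. Otherwise let $a_i=0$. Define $b_j$ for columns in the same way. A position $(i,j)\notin\Omega$ can be inserted after deleting the lightest position of row $i$ if that row is full, and likewise for column $j$. By maximality, $Z_{ij}^2\le a_i+b_j$.

A full row contains at least $(K-1)d$ positions of $\Omega$ outside the support of $S$, and $E=Z$ at these positions. Thus $\sum_ia_i\le\|E\|^2/((K-1)d)$, and the same bound holds for $\sum_jb_j$. Consequently,

$$\sum_{(i,j)\in\operatorname{supp}S\setminus\Omega}Z_{ij}^2\le d\sum_ia_i+d\sum_jb_j\le\frac{2\|E\|^2}{K-1}.$$

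Only these positions contribute to $\langle R,E\rangle$, and $R=Z$ on them. The Cauchy–Schwarz inequality completes the proof. □

We next construct an auxiliary function. Put

$$\zeta^k=\big(V^k-U^k,\ V^{k-1}-U^k,\ W^k+w(U^k-M)\big).$$

The last three lines of (3.1) give, entry by entry,

$$\zeta^{k+1}=\Xi\big(\zeta^k+(-1,-1,w)\triangle U^{k+1}\big).\tag{3.5}$$

Here $\Xi$ is the linear map $(v,v_-,y)\mapsto(v_+,v,y+\tau\beta v+\eta\beta v_+)$ of $\mathbb R^3$, with

$$v_+=\frac{-y-\tau\beta v+\nu v+\rho(v-v_-)}{\beta+w+\nu}.$$

Its characteristic polynomial is (3.4) divided by $\beta+w+\nu$. By Assumption 3.1 (i), there is a positive definite quadratic form $\Pi$ on $\mathbb R^3$ with $\Pi(\Xi\xi)=\Pi(\xi)-3\|\xi\|^2$. Extend $\Pi$ to triples of matrices by summing over entries. Note also that

$$\Lambda^k=w(U^k-M)-\beta\zeta_1^k-\zeta_3^k.\tag{3.6}$$

For $k\ge1$, define

$$p_k^2=\|\triangle U_1^k\|^2+\|\triangle U_2^k\|^2,\qquad G_k^2=p_k^2+p_{k+1}^2+\|\zeta^k\|^2,$$

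$$J_k=\lambda F^k+\frac w2\|U^k-M\|^2+\frac\mu4p_k^2+\Pi(\zeta^k)\ \ge0.$$

**Lemma 3.4.** *If Assumption 3.1 holds, then $J_{k+1}\le J_k-G_k^2+\lambda\varepsilon$ for all $k\ge1$.*

**Proof.** Let $\sigma=\max\{\sigma_1,\sigma_2\}$. Apply (3.3) with $U'=U_1^k$ and use $f(U_1^k)\le F^k$. Add the inequality $\frac12\|U_2^{k+1}-Z_2^k\|^2\le\frac12\|U_2^k-Z_2^k\|^2$ and multiply by $\lambda$. By (3.2),

$$\lambda F^{k+1}+\frac\mu2p_{k+1}^2+\frac\beta2\|\triangle U^{k+1}\|^2+\langle\Lambda^k,\triangle U^{k+1}\rangle\le\lambda F^k+\frac{\mu\sigma}2(p_k^2+p_{k+1}^2)+\lambda\varepsilon.$$

By (3.5), (3.6) and Young's inequality, there is $C_1$, depending only on the parameters in Assumption 3.1 (i), such that

$$\langle\Lambda^k,\triangle U^{k+1}\rangle\ge\frac w2\|U^{k+1}-M\|^2-\frac w2\|U^k-M\|^2-\|\zeta^k\|^2-C_1p_{k+1}^2,$$

$$\Pi(\zeta^{k+1})\le\Pi(\zeta^k)-2\|\zeta^k\|^2+C_1p_{k+1}^2.$$

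Combining the three inequalities gives

$$J_{k+1}-J_k\le-\frac{\mu(1-2\sigma)}4(p_k^2+p_{k+1}^2)+2C_1p_{k+1}^2-\|\zeta^k\|^2+\lambda\varepsilon.$$

The lemma follows with $\mu_*=\max\{w,\ 4(2C_1+1)/(1-2\sigma)\}$. □

The following global error bound replaces the Kurdyka–Łojasiewicz property. In the rest of this subsection, $C$ denotes constants that depend only on the parameters in Assumption 3.1.

**Lemma 3.5.** *If Assumptions 3.1 and 3.2 hold, then for all $k\ge1$,*

$$F^{k+1}+\|U_1^{k+1}-L\|^2+\|U_2^{k+1}-S\|^2\le C\big(G_k^2+\|N\|^2+\varepsilon\big).$$

**Proof.** Put $H=U_1^{k+1}-L$, $E=U_2^{k+1}-S$, $e=(\|H\|^2+\|E\|^2)^{1/2}$ and $\gamma=w/\lambda\in(0,1)$. Since $U^{k+1}-M=H+E-N$, relations (3.2) and (3.6) give

$$R_i:=Z_i^k-U_i^{k+1}=-\gamma(H+E)+B_i,\qquad\|B_i\|\le g:=CG_k+\|N\|.\tag{3.7}$$

In particular, $\|Z_1^k-L\|=\|H+R_1\|\le3e+g$.

We first show that $H$ and $E$ are nearly orthogonal. Since $E\in\Sigma_{(K+1)d}$ and $Q^2\preceq Q$ on $\mathcal Q_K$, Assumption 3.2 (iii) gives

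$$\|P'E\|\le K^{-1/2}e,\qquad\|EQ\|\le K^{-1/2}e\quad\text{for all }Q\in\mathcal Q_K.\tag{3.8}$$

Write $H=(Z_1^k-L)Q^k-P'L(I-Q^k)$. The first term has norm at most $3e+g$, so the second has norm at most $4e+g$. By (3.8),

$$|\langle E,H\rangle|\le K^{-1/2}e(7e+2g).\tag{3.9}$$

Next, (3.7) yields

$$\begin{aligned}
-\langle R_1,HP^\perp\rangle&\ge\gamma\|HP^\perp\|^2-|\langle E,H\rangle|-e\|EP\|-eg,\\
\|R_1P\|^2&\ge\gamma^2\|HP\|^2-2e(\|EP\|+g),\\
-\langle R_2,E\rangle&\ge\gamma\|E\|^2-|\langle E,H\rangle|-eg.
\end{aligned}$$

Add these inequalities and bound the left side by Lemmas 3.2 and 3.3. Using (3.8), (3.9) and $(3e+g)^2\le18e^2+2g^2$, one obtains

$$2F^{k+1}+\gamma^2e^2\le127K^{-1/2}e^2+8eg+12g^2+3\sqrt K\,\varepsilon.$$

By Assumption 3.1 (iv), $127K^{-1/2}\le\gamma^2/2$. Young's inequality applied to $8eg$ completes the proof. □

Measure the initial error by

$$D_0^2=\|W^0\|^2+\sum_{k=-1}^0\big(\|U_1^k-L\|^2+\|U_2^k-S\|^2+\|V^k-M\|^2\big).$$

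**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold. There are $C>0$ and $q\in(0,1)$, depending only on the parameters in Assumption 3.1, such that for every starting point and all $k\ge1$,*

$$\|U_1^k-L\|^2+\|U_2^k-S\|^2\le C\big(q^kD_0^2+\|N\|^2+\varepsilon\big).\tag{3.10}$$

*If $N=0$, then $(L,S,M)$ is the unique global minimizer of (1.2).*

**Proof.** Put $b=\|N\|^2+\varepsilon$. Lemma 3.5 and (3.5) bound every term of $J_{k+1}$ by $C(G_k^2+b)$. By Lemma 3.4,

$$J_{k+1}\le C(J_k-J_{k+1})+Cb.$$

Hence $J_{k+1}\le qJ_k+b$ with $q=C/(1+C)$. Therefore $J_k\le q^{k-1}J_1+Cb$.

For the first step, (3.3) with $U'=L$ and the definition of a projection give

$$2F^1+\|U_1^1-Z_1^0\|^2\le\|L-Z_1^0\|^2+2\varepsilon,\qquad\|U_2^1-Z_2^0\|\le\|S-Z_2^0\|.$$

Together with (3.2) and (3.5), this shows that

$$J_1+\|U_1^1-L\|^2+\|U_2^1-S\|^2\le C(D_0^2+b).$$

This proves (3.10) for $k=1$. For later iterates, use Lemma 3.5 and $G_k^2\le J_k+\lambda\varepsilon$.

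If $N=0$, the objective is nonnegative and vanishes at $(L,S,M)$. Any other point where it vanishes, together with $W=0$, generates a constant sequence of (3.1). By (3.10) with $\varepsilon=0$, that point is $(L,S,M)$. □

### 3.3. Convergence analysis for Gaussian factors

It remains to find a tractable set $\mathcal Q$ of spread matrices that contains a random projection. The choice $\{0\preceq Q\preceq I:Q_{aa}\le\mu_0r/n\text{ for all }a\}$ gives the classical range $\alpha\lesssim1/(\mu_0r)$ for $\mu_0$-incoherent matrices. We use a lifted set instead.

In this subsection $C$ denotes absolute constants. Let $\sqrt n\le r\le n/16$ and

$$\theta=\min\Big\{\frac{r^2}n,\ \frac{r\log n}{\sqrt n}\Big\}.$$

For a constant $\kappa\ge1$, let $\mathcal Q(r)$ consist of the matrices $0\preceq Q\preceq I$, with columns $q_1,\dots,q_n$, for which there are symmetric $C_a\in\mathbb R^{n\times n}$ and matrices $\Theta_{ab}=\Theta_{ba}^{\mathrm T}\in\mathbb R^{n\times n}$ satisfying

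$$q_aq_a^{\mathrm T}\preceq\frac2nI+C_a\quad(1\le a\le n),\qquad[C_aC_b]\preceq[\Theta_{ab}],\tag{3.11}$$

$$\sum_a\Theta_{aa}\preceq\frac{\kappa r}nI,\qquad[\mathbf 1_{a\ne b}\,\Theta_{ba}]\preceq\frac{\kappa\theta}nI.\tag{3.12}$$

Note the exchanged indices in the last constraint. By Schur complements, all constraints are linear matrix inequalities. They also bound all variables, so $\mathcal Q(r)$ is convex and compact.

**Lemma 3.6.** *For $0<s\le1$, every $Q\in\mathcal Q(r)$ is $(sn,\delta)$-spread with*

$$\delta^2=2s+\sqrt{\kappa(r/n+\theta s)}.$$

**Proof.** Let $y$ be a unit vector supported on a set $\mathcal I$ with $|\mathcal I|\le sn$. Test the block inequalities on the vector whose $a$-th block is $y$ for $a\in\mathcal I$ and zero otherwise. Since $\Theta_{aa}\succeq0$,

$$\Big\|\sum_{a\in\mathcal I}C_ay\Big\|^2\le\sum_{a,b\in\mathcal I}y^{\mathrm T}\Theta_{ab}y\le\frac{\kappa r}n+\kappa\theta s.$$

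Therefore

$$(y^{\mathrm T}Qy)^2\le\sum_{a\in\mathcal I}\langle q_a,y\rangle^2\le2s+y^{\mathrm T}\sum_{a\in\mathcal I}C_ay\le\delta^2.\qquad\square$$

Let $Y$ be an $n\times r$ Gaussian matrix with rows $y_a^{\mathrm T}$. Put $T_a=y_ay_a^{\mathrm T}-I$ and $\Gamma=(\langle T_a,T_b\rangle)_{a,b}$.

**Lemma 3.7.** *If $\sqrt n\le r\le n/16$, then with high probability*

$$\frac n2I\preceq Y^{\mathrm T}Y\preceq2nI,\qquad\max_a\|y_a\|^2\le9r,\qquad\sum_aT_a^2\preceq19nrI,\qquad\|\Gamma\|_2\le Cr^2,\tag{3.13}$$

$$[\mathbf 1_{a\ne b}\,T_bT_a]\preceq Cn\theta I.\tag{3.14}$$

**Proof.** The first two bounds in (3.13) follow from Lemma 2.1, which gives in particular $\mathbb P(\|y_a\|^2>9r)\le e^{-2r}$. The third follows from them and from

$$T_a^2\preceq\|y_a\|^2y_ay_a^{\mathrm T}+I.\tag{3.15}$$

For the fourth, regard the $T_a$ as vectors in dimension $D=r^2\ge n$ and append $D-n$ independent copies. For $\|A\|=1$, the centered Gaussian quadratic form $\langle T_a,A\rangle$ is subexponential with an absolute constant. Also $\|T_a\|\le\|y_a\|^2+\sqrt r$. Thus Lemma 2.2 applies and gives $\|\Gamma\|_2\le Cr^2$.

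We prove (3.14) once for each term in the minimum defining $\theta$.

*The bound $Cr^2$.* Given $u_1,\dots,u_n\in\mathbb R^r$, put $A_j=\sum_aT_ae_ju_a^{\mathrm T}$, where $e_1,\dots,e_r$ is the standard basis. Then

$$\Big|\sum_{a,b}u_a^{\mathrm T}T_bT_au_b\Big|=\Big|\sum_j\operatorname{tr}(A_j^2)\Big|\le\sum_j\|A_j\|^2=\sum_{a,b}\Gamma_{ab}\langle u_a,u_b\rangle.$$

Hence

$$\|[T_bT_a]\|_2\le\|\Gamma\|_2.\tag{3.16}$$

Deleting the positive semidefinite diagonal blocks only lowers the quadratic form. So the left side of (3.14) is at most $Cr^2I$.

*The bound $Cr\sqrt n\log n$.* Let $Y'$ be an independent copy of $Y$, with corresponding $T_b'$ and $\Gamma'$. By Lemma 2.3, it suffices to bound $\|[\mathbf 1_{a\ne b}T_b'T_a]\|_2$ with high probability. Condition on a $Y'$ satisfying (3.13). The block rows

$$\mathsf R_a=(T_1'T_a,\dots,T_n'T_a)\in\mathbb R^{r\times nr}$$

are then independent.

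The Gaussian fourth moment formula gives $\mathbb E[T_aAT_a]=A^{\mathrm T}+(\operatorname{tr}A)I$. So the $(b,c)$ block of $\mathbb E[\mathsf R_a^{\mathrm T}\mathsf R_a]$ is $T_c'T_b'+\Gamma'_{bc}I$. By (3.16),

$$\Big\|\sum_a\mathbb E[\mathsf R_a^{\mathrm T}\mathsf R_a]\Big\|_2\le2n\|\Gamma'\|_2\le Cnr^2.$$

Let $\mathcal E_a$ be the event that $\|y_a\|^2\le9r$ and $\max_b\langle y_a,y_b'\rangle^2\le54r\log n$. By a union bound, all the $\mathcal E_a$ hold with high probability. On $\mathcal E_a$, every unit vector $v$ satisfies

$$\sum_b(y_a^{\mathrm T}T_b'v)^2\le2\max_b\langle y_a,y_b'\rangle^2\|Y'\|_2^2+2n\|y_a\|^2\le Cnr\log n.$$

Together with (3.13) and (3.15), this gives

$$\|\mathsf R_a\|_2^2=\Big\|\sum_bT_b'T_a^2T_b'\Big\|_2\le Cnr^2\log n\qquad\text{on }\mathcal E_a.$$

Apply Lemma 2.4 to the matrices $\mathbf 1_{\mathcal E_a}\mathsf R_a^{\mathrm T}\mathsf R_a$, which have order $nr\le n^2$. With high probability,

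$$\|[T_b'T_a]\|_2^2=\Big\|\sum_a\mathsf R_a^{\mathrm T}\mathsf R_a\Big\|_2\le Cnr^2\log^2n.$$

Deleting the diagonal blocks at most doubles the norm. □

**Lemma 3.8.** *There is an absolute constant $\kappa$ such that, for $\sqrt n\le r\le n/16$, the orthogonal projection $P$ onto the range of $Y$ belongs to $\mathcal Q(r)$ with high probability.*

**Proof.** Assume (3.13) and (3.14), and put $\Phi=Y(Y^{\mathrm T}Y)^{-1}$. Then $\|\Phi\|_2^2\le2/n$, and the columns of $P$ are $q_a=\Phi y_a$. Choose

$$C_a=\Phi T_a\Phi^{\mathrm T},\qquad\Theta_{ab}=\frac2n\Phi T_aT_b\Phi^{\mathrm T}.$$

Then $q_aq_a^{\mathrm T}=C_a+\Phi\Phi^{\mathrm T}$ and

$$[\Theta_{ab}-C_aC_b]=\Big[\Phi T_a\Big(\frac2nI-\Phi^{\mathrm T}\Phi\Big)T_b\Phi^{\mathrm T}\Big]\succeq0,$$

which gives (3.11). The left sides in (3.12) are at most $4n^{-2}\cdot19nrI$ and $4n^{-2}\cdot Cn\theta I$, respectively. □

Fix this $\kappa$. The main result can now be proved.

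**Theorem 3.2.** *Fix parameters satisfying Assumption 3.1. There is $c>0$, depending only on them, with the following property. Let*

$$1\le r\le cn,\qquad1\le d\le c\,n\,\alpha_*(n,r),\qquad\bar r=\max\{r,\lceil\sqrt n\rceil\},\qquad\mathcal Q=\mathcal Q(\bar r),$$

*and let $X,Y$ be $n\times r$ Gaussian matrices. With high probability, the following statements hold simultaneously for all $A\in\mathbb R^{r\times r}$, all $S\in\Sigma_d$ and all $N$, where $L=XAY^{\mathrm T}$ and $M=L+S+N$.*

*(i) The SCIB-ADMM satisfies (3.10) from every starting point.*

*(ii) Let $N=0$ and $0<\delta<\frac12$. Started at zero, the method finds $L$ and $S$ within $\delta\|M\|$ in $O(\log(1/\delta))$ iterations. The total number of arithmetic operations is polynomial in $n$ and $\log(1/\delta)$.*

**Proof.** (i) Append independent Gaussian columns to $X$ and $Y$ until each has $\bar r$ columns. Let $P'$ and $P$ be the projections onto the resulting ranges. Then $L=P'LP$ for every $A$. By Lemma 3.8, $P',P\in\mathcal Q(\bar r)$ with high probability.

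Put $s=(K+1)d/n$. For large $n$, the number $\theta$ belonging to $\bar r$ satisfies $\theta\,\alpha_*(n,r)\le2$. Thus

$$s\le(K+1)c,\qquad\theta s\le2(K+1)c,\qquad\bar r/n\le c.$$

If $c$ is small enough, Lemma 3.6 shows that every member of $\mathcal Q(\bar r)$ is $((K+1)d,K^{-2})$-spread. So Assumption 3.2 holds on an event that does not involve $A$, $S$ or $N$, and Theorem 3.1 applies.

(ii) One has $|\langle L,S\rangle|\le\|L\|\|P'S\|\le K^{-1}\|L\|\|S\|$. Hence $D_0=O(\|M\|)$ for the zero start. By (3.10), it suffices to take $\varepsilon$ a small multiple of $\delta^2\|M\|^2$ and to run $O(\log(1/\delta))$ iterations. All iterates have norm $O(\|M\|)$, by (3.10) and the bound on $J_k$.

Finding $Q^k$ is a semidefinite program of polynomial size in the variables $(Q,Q_0,C_a,\Theta_{ab})$. Its feasible set has polynomially bounded diameter. It contains a ball of inverse polynomial radius around the point

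$$Q=\frac1{2n}I,\qquad Q_0=\frac1nI,\qquad C_a=0,\qquad[\Theta_{ab}]=n^{-3}I.$$

The ellipsoid method therefore returns a feasible $\varepsilon$-optimal point within the stated cost [13].

The projection onto $\Sigma_{Kd}$ is a maximum weight bipartite matching problem with degree bounds $Kd$, which is a minimum cost flow problem. The remaining updates are explicit. □

**Remark 3.2.** If computational cost is ignored, $\alpha_*(n,r)$ can be replaced by $1$. Take for $\mathcal Q$ the set of all $((K+1)d,K^{-2})$-spread matrices. By Lemma 2.1 and a union bound, for fixed $s$ every set of at most $sn$ rows of $Y$ has spectral norm at most $\sqrt r+C\sqrt{ns\log(e/s)}$ with high probability. The same holds for $X$. So Assumption 3.2 holds whenever $r/n$ and $d/n$ are below a small constant. Any obstruction in that range is therefore computational.

## 4. Comparisons on robust PCA

The comparisons in this section are theoretical, and $N=0$ throughout.

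### 4.1. Limits of the Schatten–$\ell_1$ models

Let $\|U\|_{S_p}^p$ be the sum of the $p$-th powers of the singular values of $U$, and consider

$$\min\ \|U_1\|_{S_p}^p+\gamma\|U_2\|_1\quad\text{s.t.}\quad U_1+U_2=M.\tag{4.1}$$

For $p=1$ this is PCP. For $p=\frac12$ it is the model of [25] restricted to $V=M$.

**Proposition 4.1.** *Let $L$ be any matrix of rank $r\ge1$. In each of the following cases, $(L,S)$ is not a global minimizer of (4.1) for any $\gamma>0$.*

*(i) $p=1$, $n/\sqrt r<d\le n$, and $S$ is positive on one $d\times d$ block and zero elsewhere.*

*(ii) $0<p<1$, and $S$ has a single nonzero entry $t>0$ with $t^{1-p}>\|L\|_1/\|L\|_{S_p}^p$.*

**Proof.** (i) Optimality requires a common subgradient $W$ of the nuclear norm at $L$ and of $\gamma\|\cdot\|_1$ at $S$. Such a $W$ equals $\gamma$ on the block, so $\gamma d\le\|W\|_2\le1$. It has at least $r$ singular values equal to one and entries bounded by $\gamma$, so $r\le\|W\|^2\le\gamma^2n^2$. Together these give $d\le n/\sqrt r$, a contradiction.

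(ii) The function $\|\cdot\|_{S_p}^p$ is subadditive [21], so comparison with $(M,0)$ gives $\gamma t\le t^p$. Comparison with $(0,M)$ gives $\|L\|_{S_p}^p\le\gamma\|L\|_1$. These two inequalities contradict the choice of $t$. □

For example, at rank $\sqrt n$ the SCIB-ADMM corrects $cn$ outliers per row and column, while PCP can be defeated by about $n^{3/4}$.

### 4.2. Evidence that the range is nearly optimal

Consider the following planted sparse vector problem [3, 20], with $2\le r\le n$. Under $\mathbb P_0$, one observes a $2n\times r$ Gaussian matrix $B$. Under $\mathbb P_1$, one observes

$$B=G(I-uu^{\mathrm T})+xu^{\mathrm T},$$

where $G$ is Gaussian and $u$ is uniform on the unit sphere. Each coordinate of $x$ is $\mathcal N(0,1/\alpha)$ with probability $\alpha$ and zero otherwise. All these variables are independent. The proof of part (ii) below follows the calculation of Mao and Wein [20].

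**Proposition 4.2.** *Let $\alpha\le\frac12$ and $\alpha n\to\infty$.*

*(i) Suppose that an algorithm, with high probability over independent Gaussian $X,Y$, estimates $S$ within $n/4$ from $XAY^{\mathrm T}+S$ for all $A$ and all $S\in\Sigma_{\lfloor2\alpha n\rfloor}$. Then one call to it distinguishes $\mathbb P_0$ from $\mathbb P_1$ with high probability.*

*(ii) If $D\ge1$ and $\alpha r/(D\sqrt n)\to\infty$, then $\mathbb E_1g\to0$ uniformly over polynomials $g$ of degree at most $D$ with $\mathbb E_0g=0$ and $\mathbb E_0g^2=1$.*

**Proof.** (i) Split $B$, $G$ and $x$ into upper and lower halves, and form $M=B_1B_2^{\mathrm T}$. Under $\mathbb P_0$ this is an instance with $S=0$. Under $\mathbb P_1$,

$$M=G_1(I-uu^{\mathrm T})G_2^{\mathrm T}+x_1x_2^{\mathrm T}.$$

With high probability, $S=x_1x_2^{\mathrm T}$ lies in $\Sigma_{\lfloor2\alpha n\rfloor}$ and $\|S\|=(1+o(1))n$. It suffices to compare the norm of the estimate with $n/2$.

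(ii) Let $\mathsf h_j$ be the orthonormal Hermite polynomials, and let $m_j$ be the mean of $\mathsf h_j$ at a coordinate of $x$. Given $u$, the degree $j$ Hermite component of the law of one row is $m_j\mathsf h_j(\langle u,\cdot\rangle)$. The components belonging to $u$ and to an independent copy $u'$ have inner product $m_j^2\langle u,u'\rangle^j$. Hence

$$\sup_g(\mathbb E_1g)^2=\sum_{\ell=1}^D\mathbb E\langle u,u'\rangle^\ell\sum_{j_1+\dots+j_{2n}=\ell}\ \prod_im_{j_i}^2.\tag{4.2}$$

The odd $m_j$ vanish. If $v\in\{0,1/\alpha\}$ is the conditional variance of a coordinate of $x$, then

$$m_{2j}=\frac{(2j-1)!!}{\sqrt{(2j)!}}\,\mathbb E(v-1)^j.$$

So $m_2=0$, and $|m_{2j}|\le\alpha^{1-j}$ for $j\ge2$.

Thus a nonzero term with $\ell=2t$ has $b\le t/2$ nonzero indices, and its product is at most $\alpha^{2b-2t}$. There are at most $2^t$ compositions of $t$, and each composition with $b$ parts can be placed in at most $(2n)^b$ ways. The hypothesis and $r\le n$ imply $2n\alpha^2\ge1$ for large $n$. The inner sum in (4.2) is therefore at most $(2\sqrt{2n}/\alpha)^t$.

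Finally, $\mathbb E\langle u,u'\rangle^{2t}\le(2t/r)^t\le(D/r)^t$. So (4.2) is at most

$$\sum_{t\ge2}\Big(\frac{2D\sqrt{2n}}{\alpha r}\Big)^t\to0.\qquad\square$$

**Remark 4.1.** If $\alpha\ge n^{\epsilon}\sqrt n/r$ for a fixed $\epsilon>0$, part (ii) applies with $D=n^{\epsilon/2}$. Failure of low-degree tests is evidence of computational hardness, not a proof of it. Lattice methods overcome such bounds when the planted entries are discrete [27], which is why Gaussian nonzero entries are used here. If this testing problem has no polynomial-time solution in the stated range, then the range of Theorem 3.2 cannot be enlarged by any power of $n$.

## 5. Conclusion

With suitable nonconvex penalties and under Assumption 3.1, the SCIB-ADMM converges globally and linearly to the true robust PCA decomposition, up to the noise level. For Gaussian factors of rank $r\le cn$, it corrects in polynomial time an adversarial fraction of order $\min\{1,\sqrt n/r\}$, with a loss of at most one logarithm when $r>\sqrt n$. The optimality of this order is conditional on the hardness of the planted sparse vector problem.

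The constants have not been optimized, and the semidefinite subproblem involves matrices of order $n^2$. The result is therefore a polynomial-time guarantee rather than a practical implementation. A faster low-rank step and the removal of the logarithm remain open.
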